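# Censored Demand Estimation with an Unknown Demand Law

Claude

*Autonomous unpublished manuscript*

Amjad and Shah showed that mean demand can be recovered from a matrix of censored retail sales, even with one unit on the shelf, if demand is known to be Poisson. We ask how much stock is needed when the family of distributions is unknown. Each store and period may have its own demand law. We assume that traffic varies continuously and acts on demand by binomial thinning.

The answer is a dichotomy. With $C$ units of stock, the sales laws of the store-periods have a distribution $\mu$ on $\mathbb R^C$. On the singular part of $\mu$, the whole demand law is identified, including the tail that is never observed. On the absolutely continuous part, a dense set of tails fits the data equally well. Hence $k+1$ units identify every unknown $k$-parameter family, and $k$ units need not. In the Lipschitz latent variable model with $d$-dimensional features, uniformly consistent estimation is possible if and only if $C\ge 2d+1$. A single algorithm achieves this without inventory records, and it attains the minimax rate under a regularity condition. The proof treats thinning paths as horizontal curves in a Carnot group.

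**Key Words and Phrases:** Censored demand; Identification; Binomial thinning; Latent variable models; Singular measures

## 1 INTRODUCTION

### 1.1 Background

Suppose a chain keeps two snow shovels in each store and restocks weekly. Every sales record reads 0, 1 or 2. Can these records reveal how many shovels customers wanted?

Amjad and Shah [2] showed that they can if demand is Poisson. Matrix estimation pools stores and weeks to recover expected sales, and the Poisson formula converts these into mean demand. Even one shovel would do. But everything inferred above the stock level comes from that formula, and their analysis sets aside the case where it is wrong. The distribution-free literature reaches the opposite conclusion: demand above the largest stock level is not identified [5, 13].

Differences between stores offer another route. Let $q_m$ be the probability that $m$ shovels are wanted. Suppose traffic falls, so that each unit of demand is kept independently with probability $e^{-u}$. Whatever the demand law,

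$$\frac{dq_m}{du}=(m+1)q_{m+1}-mq_m. \tag{1}$$

If stores differ only in traffic, their observable pairs $(q_0,q_1)$ lie on a curve, and (1) gives $q_2=\frac12q_1(1+dq_1/dq_0)$. The slope of the curve reveals a probability that no store can observe, and higher derivatives reveal the rest.

When stores differ in more than traffic, the points form a cloud of unknown shape. This paper determines exactly which clouds reveal demand.

### 1.2 Setup and Contributions

There are $N$ stores and $T\ge N$ periods. We call a pair $(i,j)$ a *cell*. Stores and periods have independent latent features $\theta_i,\rho_j$, uniform on $[0,1]^d$. Given the features, the demands $Y_{ij}$ are independent with laws

$$P_{ij}=H(\theta_i,\rho_j),$$

where $H$ is an unknown measurable map into the laws on $\{0,1,2,\dots\}$. The goal is to estimate the matrix $\Lambda=[\lambda_{ij}]$ of their means.

Sales are $X_{ij}=\min(Y_{ij},C_{ij})$. Each is observed with a known probability $p$, independently of everything else. The stocks satisfy $C_{ij}\ge C$ for a known $C\ge1$. They need not be recorded, and they may depend on demand. Our negative results concern $C_{ij}\equiv C$.

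Put $q_{ij}=(P_{ij}(0),\dots,P_{ij}(C-1))$, and let $\mu$ be the law of $q_{11}$. Under the traffic assumptions of Section 4.1, we prove the following.

1. Demand is identified exactly on the part of $\mu$ that is singular with respect to Lebesgue measure (Theorem 4.1). This needs no smoothness, moment or genericity condition.
2. In Lipschitz models, a spectral step followed by a linear program recovers demand on all of that part (Theorem 4.2).
3. Uniformly consistent estimation in those models requires exactly $2d+1$ units (Theorem 4.3).
4. When the cloud lies on a Lipschitz graph, the algorithm attains the minimax mean squared error, which has order $(\log N)^{-2}$. Each unseen probability is recovered at a polynomial rate (Theorem 4.4).

### 1.3 Notations

We write $\|\cdot\|$ for the $\ell^1$ norm of a vector and the total variation norm of a measure. The space of laws on $\{0,1,\dots\}$ with this norm is $\mathcal P$. Its compact subset $\mathcal P_V$ consists of the laws with second moment at most $V$.

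A law $P$ has generating function $g_P$, mean $\lambda(P)$, and visible part $q(P)=(P(0),\dots,P(C-1))$. The mean is continuous on $\mathcal P_V$. For $u\ge0$, the thinned law $S_uP$ has generating function $g_P(1-e^{-u}+e^{-u}z)$. We also write $S_u$ for the induced map on measures on $\mathcal P$. Finally,

$$MSE(\hat\Lambda)=\frac1{NT}\,\mathbb E\|\hat\Lambda-\Lambda\|_F^2 .$$

The letter $K$ denotes constants that depend only on the fixed parameters of a statement.

### 1.4 Organization

Section 2 covers earlier work and Section 3 gives the algorithm. The results are stated in Section 4 and proved in Section 5. Section 6 discusses their limits, and Appendix A gives a consequence for other flows.

## 2 RELATED WORK

### 2.1 Censored demand estimation

Parametric methods fix a family in advance, such as the Poisson [2, 9] or the negative binomial [1]. Without a family, Bu, Simchi-Levi and Wang [5] and Hssaine and Sinclair [13] quantify the loss caused by an unidentified tail. Kumar and Mouchtaki [14] give exact worst-case guarantees, and Chen, Jin and Qin [7] find sharp identified sets under informative stocking. In these works the tail above the stock remains unknown. We characterize when variation across cells recovers it.

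### 2.2 Identification through differential equations

The closest precursor of the calculation in Section 1.1 is due to Lewbel and Linton [15]. They identify a censored location model with an unknown error law by integrating a relation between two observable moments. Elbers and Ridder [11] identify an unknown mixing law in duration models from variation in scale. Both concern a single unknown law moved by a scalar index of observed covariates. Here there are no covariates, and the shape of the law may vary from cell to cell. Families closed under thinning are studied by Wiuf and Stumpf [19].

The count $k+1$ resembles the probabilistic version of Takens' theorem [17] due to Barański, Gutman and Śpiewak [4]. That theorem requires a generic observable. Ours is dictated by censoring, and we must also distinguish between different unknown systems.

### 2.3 Matrix estimation and singular measures

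Our first step is standard spectral estimation, as in Chatterjee [6] and Xu [20]. The analytic tool behind identification comes from De Philippis and Rindler [10a]. It was extended to Carnot groups by De Philippis, Marchese, Merlo, Pinamonti and Rindler [10b]. Lemma 5.4 is a version of their result, and we include a proof by their method. To our knowledge, its connection with thinning and the resulting dichotomy are new.

## 3 ALGORITHM

The algorithm uses the observed sales, the numbers $p$ and $C$, a bound $V$ on second moments, and an integer resolution $n\ge2$.

**Step 1. Obtaining $\hat q$.** For each $m<C$, form the matrix $W^{(m)}$ whose $(i,j)$ entry is $1/p$ if $X_{ij}$ is observed and equals $m$, and is $0$ otherwise. Let $\hat q_{ij}(m)$ be the entries of its best approximation, in Frobenius norm, of rank at most $r=\lceil\sqrt{Np}\rceil$.

**Step 2. Obtaining $\hat\Lambda$.** Let $\mathcal G_n$ consist of the laws in $\mathcal P_V$ that are supported on $\{0,\dots,\lceil3\log n\rceil\}$ and whose masses are multiples of $n^{-2}$. Consider all triples $(G,l,s)$ with $G\in\mathcal G_n$ and integers $0\le s<l\le n$.

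(1) Choose a probability vector $\gamma_{ij}$ on these triples for each cell, so as to minimize

$$\frac1{NT}\sum_{i,j}\sum_{G,l,s}\gamma_{ij}(G,l,s)\Big(\|\hat q_{ij}-q(S_{s/n}G)\|+\frac1l\Big) \tag{2}$$

subject to the constraint that, for each $(G,l)$,

$$\sum_{i,j}\gamma_{ij}(G,l,s)\quad\text{does not depend on }s. \tag{3}$$

(2) Output $\hat P_{ij}=\sum_{G,l,s}\gamma_{ij}(G,l,s)\,S_{s/n}G$ and $\hat\lambda_{ij}=\lambda(\hat P_{ij})$.

### 3.1 Fitting thinning paths

Each pair $(G,l)$ describes a stretch of a thinning path. Constraint (3) allows a stretch to be used only if cells are spread evenly along it, and the charge $1/l$ discourages short stretches. A candidate tail is therefore cheap only when its thinning path runs along the observed cloud.

The linear program has $NT\exp(O(\log^2n))$ variables. For consistency, $n=\lceil\log N\rceil$ suffices. This choice gives a program of polynomial size and does not require knowing $d$. The choice that attains the minimax rate gives quasi-polynomial size.

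## 4 MAIN RESULT

### 4.1 Operating assumptions

A random law $P$, or its distribution $\Pi$ on $\mathcal P$, has **continuous traffic** if

$$\omega_\Pi(u):=\|S_u\Pi-\Pi\|\longrightarrow0\qquad\text{as }u\downarrow0. \tag{4}$$

In words, thinning every cell slightly leaves the population of demand laws almost unchanged.

By continuity of translation in $L^1$, condition (4) holds if $P=S_UG$, where $G$ is any random law and $U$ has a density given $G$. It likewise holds for mixed Poisson demand whose scale has a density given its shape. This covers the Poisson model of [2] whenever $\lambda_{11}$ has a density. It also covers negative binomial and zero-inflated Poisson models whose shape parameters vary across cells.

Some assumption of this kind is necessary, since replacing $Y_{ij}$ by $\min(Y_{ij},C)$ changes no $q_{ij}$.

For estimation we use a quantitative form of (4). Call $P$ **$B$-spread** if it is distributed as $S_{\ell\xi}G$, where $\ell\in(0,1]$, $\mathbb E[1/\ell]\le B$, and $\xi$ is uniform on $[0,1]$ and independent of $(G,\ell)$. Then $\omega_\Pi(u)\le2Bu$. Lemma 5.2 shows that traffic densities of bounded variation give this property.

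Let $\mathcal M=\mathcal M(d,L,V,B)$ be the class of models in which $H$ is $L$-Lipschitz with values in $\mathcal P_V$ and $P_{11}$ is $B$-spread. For a fixed $\varepsilon\in(0,1)$, limits are taken as $N\to\infty$ with

$$N\le T\le N^{1/\varepsilon},\qquad p\ge N^{-1+\varepsilon},\qquad n\to\infty,\qquad n\le(Np)^{1/(5d)}.$$

### 4.2 Statement of main result

*Identification.* When $C_{ij}\equiv C$, the law of the sales depends only on $q\circ H$. A competing explanation is thus a random law $P'$ with $q(P')=q(P)$. Any two populations with the same $\mu$ can be coupled in this way. Fix a Lebesgue-null Borel set $Z\subset\mathbb R^C$ that carries the singular part of $\mu$.

**Theorem 4.1.** *Let $P$ have continuous traffic, with $q(P)\sim\mu$.*

*(a) If $P'$ has continuous traffic and $q(P')=q(P)$ almost surely, then $P'=P$ almost surely on $\{q(P)\in Z\}$.*

*(b) Let $F$ be any finitely supported law on $\{C,C+1,\dots\}$, and let $\eta>0$. There is a $P'$ with continuous traffic and $q(P')=q(P)$ that has the following property. Almost surely on $\{q(P)\notin Z\}$, the law $P'$ conditioned on $\{C,C+1,\dots\}$ is within $\eta$ of $F$, both in norm and in mean.*

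*Estimation.* The algorithm recovers everything that is identified.

**Theorem 4.2.** *For every model in $\mathcal M$,*

$$\frac1{NT}\sum_{i,j}\mathbb E\Big[\big((\hat\lambda_{ij}-\lambda_{ij})^2+\|\hat P_{ij}-P_{ij}\|\big)\mathbf 1\{q_{ij}\in Z\}\Big]\longrightarrow0 .$$

*In particular, $MSE(\hat\Lambda)\to0$ whenever $\mu$ is singular.*

**Theorem 4.3.** *(a) If $C\ge2d+1$, then $\sup_{\mathcal M}MSE(\hat\Lambda)\to0$.*

*(b) Suppose $C_{ij}\equiv C\le2d$, and $L,V,B$ exceed constants depending on $d$. Then there is $c>0$ such that every estimator has worst-case $MSE$ at least $c$ over $\mathcal M$, for all $N,T,p$.*

*Rates.* For $C\ge2$, call a model **$R$-regular** if $P_{11}(C-1)$ is almost surely an $R$-Lipschitz function of $(P_{11}(0),\dots,P_{11}(C-2))$. The function is unknown.

**Theorem 4.4.** *Uniformly over the $R$-regular models in $\mathcal M$, and for each fixed $m$,*

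$$MSE(\hat\Lambda)\le\frac K{(\log n)^2},\qquad \frac1{NT}\sum_{i,j}\mathbb E|\hat P_{ij}(m)-P_{ij}(m)|\le Kn^{-1/(m+1)} .$$

*The choice $n=\lfloor(Np)^{1/(5d)}\rfloor$ gives $MSE(\hat\Lambda)=O((\log N)^{-2})$. If $C_{ij}\equiv C$ and $L,V,B,R$ are large enough, every estimator has worst-case $MSE$ at least $c(\log N)^{-2}$ over these models, for some $c>0$.*

### 4.3 Implications

A known $k$-parameter family calls for $k$ units, which give $k$ equations in $k$ unknowns. *Not knowing the family costs one more unit.* Indeed, suppose $P_{11}$ lies in a countable union of Lipschitz images of subsets of $\mathbb R^k$. Then $\mu$ is singular for $C=k+1$, whatever $d$ is. Different stores may even follow different families. The example in Section 5.6 shows that $k$ units can fail, for every $k$.

Theorem 4.1 goes beyond counting parameters. It applies to fractal clouds, and to singular clouds of full dimension, where no smooth surface is available to differentiate.

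Amjad and Shah note that expected sales are a lower bound on mean demand. On the absolutely continuous part of $\mu$, part (b) shows that this bound is sharp and that no upper bound exists.

Regularity holds in familiar cases. Suppose $P_{ij}=S_{U_{ij}}G$ for one unknown law $G$ with positive mean, with $U_{ij}$ in a compact subset of $(0,\infty)$. This model is regular for $C=2$, because $dq_0/du=q_1>0$. Negative binomial models with parameters in a compact set are regular for $C=3$, because $(q_0,q_1)$ determine both parameters smoothly.

## 5 PROVING THE RESULT

### 5.1 Preliminaries

The maps $S_u$ form a jointly continuous semigroup of contractions of $\mathcal P$. They preserve $\mathcal P_V$ and satisfy

$$\lambda(S_uP)=e^{-u}\lambda(P),\qquad \|S_uP-P\|\le2u\lambda(P).$$

*5.1.1 Coordinates adapted to thinning.* Let $y_m(P)$ be the $m$th derivative at $u=0$ of $(S_uP)(0)=g_P(1-e^{-u})$. Then

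$$\frac d{du}\,y_m(S_uP)=y_{m+1}(S_uP). \tag{5}$$

By (1), $y_m(P)$ equals $m!\,P(m)$ plus a fixed linear combination of $P(0),\dots,P(m-1)$. Each $y_m$ is therefore bounded. For every $k$, the vectors $(y_m(P))_{m<k}$ and $(P(m))_{m<k}$ are related by an invertible linear map.

*5.1.2 Two facts about traffic.*

**Lemma 5.1.** *If $\Pi$ satisfies (4) and $b\in L^1(\Pi)$, then the measure $b\Pi$ satisfies (4).*

*Proof.* For bounded continuous $b$,

$$S_u(b\Pi)-b\Pi=S_u\big((b-b\circ S_u)\Pi\big)+b\,(S_u\Pi-\Pi).$$

Its norm is at most $\int|b-b\circ S_u|\,d\Pi+\|b\|_\infty\omega_\Pi(u)$, which tends to $0$. Such functions are dense in $L^1(\Pi)$, and $S_u$ does not increase norms. ∎

**Lemma 5.2.** *Let $P=S_UG$, where $U\ge0$ has density $f_G$ given $G$. Let $\mathrm{TV}(f_G)$ be the variation of this density over $\mathbb R$, and suppose $\mathbb E\,\mathrm{TV}(f_G)<\infty$. Then $P$ is $B$-spread with $B=2+\frac12\mathbb E\,\mathrm{TV}(f_G)$.*

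*Proof.* Take $f_G$ lower semicontinuous and write $f_G=\int_0^\infty\mathbf 1\{f_G>h\}\,dh$. Each level set is a disjoint union of open intervals. This expresses $f_G$ as a mixture of uniform laws, in which an interval of length $\ell$ has weight $\ell\,dh$. The mean of $1/\ell$ is the integral over $h$ of the number of intervals, which is $\mathrm{TV}(f_G)/2$.

Cutting intervals longer than $1$ into pieces with lengths in $[\frac12,1]$ adds at most $2$ to this mean. On an interval $(a,a+\ell)$ we have $P=S_{\ell\xi}(S_aG)$. ∎

*5.1.3 Extrapolating a generating function.* Bounds of the following kind are familiar from population recovery [16].

**Lemma 5.3.** *If $|g_P-g_{P'}|\le\delta$ on $[0,x]$, with $0<x\le1$, then for every integer $M\ge0$,*

$$\sum_{m\le M}|P(m)-P'(m)|\,x^m\le6^M(\delta+2x^{M+1}).$$

*Proof.* The polynomial $\sum_{m\le M}(P(m)-P'(m))x^mz^m$ is bounded by $\delta+2x^{M+1}$ for $z\in[0,1]$. By the Markov brothers' inequality, a polynomial of degree at most $M$ bounded by $1$ on $[0,1]$ has coefficients no larger in modulus than those of the Chebyshev polynomial $T_M(2z-1)$. Those moduli sum to $T_M(3)\le6^M$. ∎

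### 5.2 Key Enabler

Fix $k\ge1$. On $\mathbb J=\mathbb R\times\mathbb R^k$, with coordinates $(t,y_0,\dots,y_{k-1})$, consider the vector fields

$$D_1=\partial_t+\sum_{m=0}^{k-2}y_{m+1}\partial_{y_m},\qquad D_2=\partial_{y_{k-1}} .$$

They are left invariant for the group law $(t,y)(t',y')=(t+t',e^{t'\Sigma}y+y')$, where $\Sigma y=(y_1,\dots,y_{k-1},0)$. Together with their iterated brackets, they span all directions. The dilations $\mathrm{dil}_r(t,y)=(rt,(r^{k-m}y_m)_m)$ are automorphisms. Thus $\mathbb J$ is a Carnot group, with homogeneous dimension $Q=1+k(k+1)/2$. Translations and inversion preserve Lebesgue measure.

We use the following classical facts about $\mathcal L=D_1^2+D_2^2$ and group convolution; see Folland [12, Sections 1–2] and, for the weak-type bound, Coifman and Weiss [8].

- **(F1)** For $k\ge2$ there is a kernel $\Gamma$, smooth off the origin and homogeneous of degree $2-Q$, such that $w=(\mathcal Lw)*\Gamma$ for all $w\in C_c^\infty$. For $k=1$, the logarithmic kernel of the plane plays this role.
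- **(F2)** Convolution with a distribution that is smooth off the origin and homogeneous of degree $-Q$ is of weak type $(1,1)$.

Moving derivatives onto $\Gamma$, where they become right-invariant derivatives, gives the following for functions in $C_c^\infty$:

$$D_iw=\sum_jD_je_{ij}+h_i\ \ (i=1,2)\quad\Longrightarrow\quad w=\sum_{i,j}e_{ij}*\Gamma_{ij}+\sum_ih_i*\Gamma_i. \tag{6}$$

Here (F2) applies to each $\Gamma_{ij}$. Each $\Gamma_i$ is homogeneous of degree $1-Q$, so it lies in $L^s_{\rm loc}$ for some $s>1$.

Let $\mathcal T$ be the set of pairs $\tau=(\tau_1,\tau_2)$ of finite signed measures on $\mathbb J$ with the following property. For every $\eta>0$ there is $K_\eta$ such that

$$\Big|\sum_i\int D_i\varphi\,d\tau_i\Big|\le\eta\max_i\|D_i\varphi\|_\infty+K_\eta\|\varphi\|_\infty\qquad\text{for all }\varphi\in C_c^\infty(\mathbb J). \tag{7}$$

This is a linear space, closed in total variation. By the product rule, it is closed under multiplication by functions in $C_c^\infty$. By density,

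$$\tau\in\mathcal T,\quad b\in L^1(|\tau_1|+|\tau_2|)\quad\Longrightarrow\quad b\tau\in\mathcal T. \tag{8}$$

**Lemma 5.4** (after [10a, 10b]). *If $\nu$ is a finite positive measure with $(\nu,0)\in\mathcal T$ and $(0,\nu)\in\mathcal T$, then $\nu$ is absolutely continuous.*

*Proof.* Suppose not. By (8), we may assume that $\nu$ is a probability measure on a compact null set. Fix $\eta\in(0,1)$. Applying the Hahn–Banach and Riesz theorems to (7) gives finite measures $e_{ij},f_i$ such that, as distributions,

$$D_i\nu=\sum_jD_je_{ij}+f_i,\qquad\sum_{i,j}\|e_{ij}\|\le\eta .$$

*Localization.* Fix $0\le\chi\in C_c^\infty$ with integral $1$, and put $\kappa=\sum_i\|D_i\chi\|_{L^1}$. For $r>0$, let $\Theta_x(z)=\mathrm{dil}_{1/r}(x^{-1}z)$ and $\chi_x=\chi\circ\Theta_x$. Then

$$D_i(\chi_x\nu)=\sum_jD_j(\chi_xe_{ij})+h_i^x,\qquad h_i^x=(D_i\chi_x)\nu-\sum_j(D_j\chi_x)e_{ij}+\chi_xf_i .$$

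By Fubini's theorem, $\int\|\chi_x\nu\|\,dx=r^Q$. Also, once $r\sum_i\|f_i\|\le1$,

$$\int\Big(\frac1\eta\sum_{i,j}\|\chi_xe_{ij}\|+r\sum_i\|h_i^x\|\Big)dx\le(2\kappa+2)r^Q .$$

So for some $x$ the integrand is strictly less than $K_0\|\chi_x\nu\|$, where $K_0=2\kappa+3$.

Push these measures forward by $\Theta_x$, which multiplies $h_i^x$ by $r$ in the equation. Divide them by $\|\chi_x\nu\|$. Then smooth them by averaging over small left translations, which preserves the equation and does not increase norms. We obtain smooth functions $w,e_{ij},h_i$ satisfying the left side of (6). They are supported in a compact set that does not depend on $\eta$, and

$$\int w=1,\qquad\sum\|e_{ij}\|_{L^1}\le K_0\eta,\qquad\sum\|h_i\|_{L^1}\le K_0 .$$

Since $\nu$ lives on a compact null set, the smoothing can be chosen so that the support of $w$ has measure at most $\eta$.

*Contradiction.* Let $\eta\to0$ along a sequence, and write the right side of (6) as $w=E+F$. By (F2), $E=\sum e_{ij}*\Gamma_{ij}$ tends to $0$ in measure. It also tends to $0$ as a distribution, because a test function convolved with a distribution is locally bounded.

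Since $w\to0$ in measure, so does $F=\sum h_i*\Gamma_i$. But $F$ is bounded in $L^s_{\rm loc}$ with $s>1$, so $F\to0$ in $L^1_{\rm loc}$. Hence $w\to0$ as a distribution. This contradicts $\int w=1$, since the supports lie in a fixed compact set. ∎

The next lemma is the central step. Two thinning paths through the same point of $\mathbb J$, with different values of the next coordinate $y_k$, span both $D_1$ and $D_2$. This cannot happen with positive probability on a null set.

**Lemma 5.5.** *Let $P,P'$ be jointly distributed, each with continuous traffic. Write $y=(y_0,\dots,y_{k-1})$, and let $Z_k\subset\mathbb R^k$ be a null Borel set. Then $y_k(P)=y_k(P')$ almost surely on $\{y(P)=y(P')\in Z_k\}$.*

*Proof.* Otherwise, by symmetry, we may assume that the event

$$\{y(P)=y(P')\in Z_k,\ y_k(P)>y_k(P')\}$$

has positive probability. Condition on it. By Lemma 5.1, both $P$ and $P'$ still have continuous traffic.

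Let $t$ be independent and uniform on $[0,1]$, and let $\nu$ be the law of $(t,y(P))$. This measure is singular. Let $\alpha$ and $\alpha'$ be the conditional means of $y_k(P)$ and $y_k(P')$ given $(t,y(P))$. They are bounded, and $\alpha>\alpha'$ holds $\nu$-almost everywhere.

We claim that $(\nu,\alpha\nu)\in\mathcal T$. For $\varphi\in C_c^\infty$, put

$$\Phi(t,P)=D_1\varphi(t,y(P))+y_k(P)\,D_2\varphi(t,y(P)).$$

The left side of (7) is $|\mathbb E\Phi(t,P)|$. By (5), $\Phi(t+u,S_uP)$ is the derivative in $u$ of $\varphi(t+u,y(S_uP))$. The laws of $(t+u,S_uP)$ and $(t,P)$ differ in norm by at most $2u+\omega(u)$, where $\omega$ is the modulus (4) of $P$. Averaging over $u\in[0,\ell]$ gives

$$|\mathbb E\Phi(t,P)|\le\frac2\ell\|\varphi\|_\infty+\sup_{u\le\ell}\big(2u+\omega(u)\big)\,(1+\|y_k\|_\infty)\max_i\|D_i\varphi\|_\infty .$$

Taking $\ell$ small proves the claim. In the same way, $(\nu,\alpha'\nu)\in\mathcal T$.

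Subtracting gives $(0,(\alpha-\alpha')\nu)\in\mathcal T$. By (8), $(0,\nu)\in\mathcal T$, and then $(\nu,0)=(\nu,\alpha\nu)-\alpha(0,\nu)\in\mathcal T$. Lemma 5.4 says that $\nu$ is absolutely continuous, a contradiction. ∎

### 5.3 Proof of Theorem 4.1

(a) On $\{q(P)\in Z\}$, the coordinates $y_0,\dots,y_{C-1}$ of $P$ and $P'$ agree and lie in a null set $Z_C$. By Lemma 5.5, $y_C$ agrees as well. The first $C+1$ coordinates now agree and lie in the null set $Z_C\times\mathbb R$, so the lemma applies again. By induction, all the $y_m$ agree almost surely on this event. Hence $P=P'$ there.

(b) Let $F$ be supported on $\{C,\dots,M\}$ with $M>C$. Independently of $P$, draw $F'$ from a density on the simplex of laws on this set. Concentrate the density so that $F'$ is within $\eta$ of $F$ in norm and in mean.

If $q(P)\in Z$, put $P'=P$. Otherwise, let $P'$ have visible part $q(P)$ and tail $(1-\|q(P)\|)F'$.

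The distribution of $P'$ is a sum of two measures. The first satisfies (4) by Lemma 5.1. The second has a density on the simplex of laws on $\{0,\dots,M\}$, because $\mu$ is absolutely continuous off $Z$ and $(q,F')\mapsto P'$ is a diffeomorphism between interiors. On that simplex, $S_u$ is an injective affine map that tends to the identity as $u\downarrow0$. Approximating the density in $L^1$ by continuous functions shows that the second measure satisfies (4) too. ∎

The alternative in (b) is again a latent variable model: give each store one extra feature that encodes its own copy of $F'$.

### 5.4 Analysis of the algorithm

Throughout this section, the model lies in $\mathcal M$ and $(i,j)$ is a uniformly random cell, independent of the features and data.

**Lemma 5.6.** *We have $\mathbb E\|\hat q_{ij}-q_{ij}\|\le K/n$, and the minimum of (2) has expectation at most $K/n$.*

*Proof.* Fix $m<C$, and write $W=W^{(m)}$ and $A=[P_{ij}(m)]$. Since $C_{ij}>m$, we have $X_{ij}=m$ exactly when $Y_{ij}=m$. Given the features, $W-A$ therefore has independent centered entries whose moduli and variances are at most $1/p$. The matrix Bernstein inequality [18, Theorem 6.1.1] gives

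$$\mathbb E\|W-A\|_{\rm op}\le\sqrt{\frac{2T\log(2T)}p}+\frac{\log(2T)}{3p}\le K\sqrt{\frac{T\log N}p}.$$

Rounding the $\theta_i$ to a grid of at most $r$ points gives a matrix $A_r$ of rank at most $r$, within $Kr^{-1/d}$ of $A$ in every entry. The output $\hat A$ of Step 1 satisfies $\|\hat A-W\|_F\le\|A_r-W\|_F$, so

$$\|\hat A-A\|_F^2-\|A_r-A\|_F^2\le2\langle\hat A-A_r,W-A\rangle\le2\sqrt{2r}\,\|W-A\|_{\rm op}\|\hat A-A_r\|_F .$$

Thus $\|\hat A-A\|_F\le\|A_r-A\|_F+2\sqrt{2r}\|W-A\|_{\rm op}$. This gives the first claim, since

$$\frac{\mathbb E\|\hat A-A\|_F}{\sqrt{NT}}\le K(Np)^{-1/(2d)}+K(Np)^{-1/4}\sqrt{\log N}\le\frac Kn .$$

For the second claim, we build a feasible point from three approximations.

*The cloud.* Let $\mu_N$ be the empirical law of the $q_{ij}$. Partition $[0,1]^d$ into $b^d$ equal cubes. Comparing masses shows that the empirical law of the $\theta_i$ is within $K(b^{-1}+\sqrt{b^d/N})$ of uniform in expected Wasserstein distance $W_1$. The same holds for the $\rho_j$. Optimizing over $b$ and using that $H$ is Lipschitz gives

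$$\mathbb EW_1(\mu_N,\mu)\le KN^{-1/(d+2)}\le K/n.$$

*The laws.* Write $P_{11}\overset d=S_{\ell\xi}G$. Since $\mathcal P_V$ is closed, $G\in\mathcal P_V$ almost surely. Let $J=\lceil3\log n\rceil$. Move the mass of $G$ above $J$ to $J$. Then round the masses at $1,\dots,J$ down to multiples of $n^{-2}$, putting the remainder at $0$. The resulting law $G^\circ\in\mathcal G_n$ satisfies, for $u\le1$,

$$\|q(S_uG)-q(S_uG^\circ)\|\le2\,\mathbb P(\mathrm{Bin}(J,1/e)<C)+2J/n^2\le K/n .$$

*The positions.* Put $l=\lceil n\ell\rceil$ and $s=\lfloor l\xi\rfloor$. Given $(G^\circ,l)$, the index $s$ is uniform on $\{0,\dots,l-1\}$. Also $|s/n-\ell\xi|\le1/n$ and $\mathbb E[1/l]\le B/n$.

Given the features and data, couple a uniform cell with a fresh copy of $(G,\ell,\xi)$ so that the mean of $\|q_{ij}-q(S_{\ell\xi}G)\|$ equals $W_1(\mu_N,\mu)$. Let $\gamma_{ij}$ be the conditional law of $(G^\circ,l,s)$ given the cell. It satisfies (3), and the bounds above show that its expected cost is at most $K/n$. ∎

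Now take the optimal $\gamma$. Draw $(G,l,s)$ from $\gamma_{ij}$, and draw $\zeta$ independently and uniformly from $[0,1]$. Define

$$P=P_{ij},\qquad P'=S_{(s+\zeta)/n}G .$$

By (3), $(s+\zeta)/l$ is uniform on $[0,1]$ and independent of $(G,l)$. By Lemma 5.6, $\mathbb E[n/l]\le K$. Averaging over all the randomness, we obtain

$$P\overset d=P_{11},\qquad P'\text{ is }K\text{-spread},\qquad\mathbb E\|q(P)-q(P')\|\le K/n. \tag{9}$$

Given the features, data and cell, $\hat P_{ij}$ is the mean of $S_{s/n}G$. The law $S_{s/n}G$ is within $K/n$ of $P'$, in norm and in mean. By Jensen's inequality, it therefore suffices to prove the upper bounds in Theorems 4.2–4.4 with $(P,P')$ in place of $(P_{ij},\hat P_{ij})$.

### 5.5 Proof of Theorems 4.2 and 4.3(a)

Take a sequence of models $H_N$ in $\mathcal M$, constant in the case of Theorem 4.2. By compactness of $\mathcal P_V$ and the Arzelà–Ascoli theorem, every subsequence has a further subsequence along which $H_N\to H$ uniformly and $(P,P')$ converges in law. Call the limit $(P_\infty,P'_\infty)$.

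By (9), $q(P_\infty)=q(P'_\infty)$ almost surely. The bounds $\omega(u)\le Ku$ pass to the limit, because total variation is weakly lower semicontinuous. So Theorem 4.1(a) applies to the limiting pair.

The loss $(\lambda(P)-\lambda(P'))^2+\|P-P'\|$ is bounded and continuous on $\mathcal P_V^2$. If $C>2d$, then $q(P_\infty)$ lies in the Lipschitz image $q(H([0,1]^{2d}))$, which is null. Hence $P_\infty=P'_\infty$ almost surely, and the expected loss tends to $0$. This proves Theorem 4.3(a).

For Theorem 4.2, the limiting loss vanishes on $\{q(P_\infty)\in Z\}$. Here $q(P)$ has the same law $\mu$ for every $N$. We may therefore approximate $\mathbf 1_Z$ in $L^1(\mu)$ by bounded continuous functions and pass to the limit. ∎

### 5.6 Proof of Theorem 4.3(b)

We give an example for every $k\ge1$. In this section, $q$ denotes the first $k$ probabilities. Consider two $k$-parameter families, each preserved by thinning:

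- $\mathcal E_0$ consists of the laws on $\{0,\dots,k\}$ with all masses positive.
- $\mathcal E_1$ consists of the convolutions $F*\mathrm{Poi}(\beta)$, where $\beta>0$ and $F$ is a law on $\{0,\dots,k-1\}$ with all masses positive.

The map $q$ is a diffeomorphism from $\mathcal E_0$ onto the open simplex. It is also a local diffeomorphism in the parameters of $\mathcal E_1$. To see this, take a tangent vector $(\dot g,\dot\beta)$, where $\dot g$ is a polynomial of degree less than $k$ with $\dot g(1)=0$. If it lies in the kernel, then

$$\dot g(z)+\dot\beta(z-1)g_F(z)=cz^k$$

for some $c$. Setting $z=1$ gives $c=0$. The coefficient of $z^k$ then gives $\dot\beta=0$, and so $\dot g=0$.

Choose a small closed cube $I$ on which both inverses are defined. For $x\in I$, let $P^0_x\in\mathcal E_0$ and $P^1_x\in\mathcal E_1$ have visible part $x$. Both depend smoothly on $x$ and have bounded second moments.

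Let $x$ be uniform on $I$. In either family, thinning is the flow of a smooth vector field. The field does not vanish, since $dq_0/du=q_1>0$. If $I$ is small enough, there are therefore flow coordinates $(v,u)$ in which the law is $S_uG_v$.

The density of $(v,u)$ is a smooth function times the indicator of a diffeomorphic image of a cube, so it has bounded variation. By slicing [3, Section 3.11], its variation in $u$ is integrable in $v$. Lemma 5.2 shows that both random laws are $B$-spread for some finite $B$.

Now $P^0_x$ is the law of $\min(Y,k)$ when $Y\sim P^1_x$. The two laws produce the same sales whenever $C\le k$, while their means differ by $\mathbb E(Y-k)_+\ge c_0>0$ on $I$. Take $k=2d$ and let $x$ be an affine function of $(\theta,\rho)$. Every estimator has $MSE$ at least $c_0^2/4$ in one of the two models. ∎

### 5.7 Proof of Theorem 4.4

*Upper bounds.* By regularity and Section 5.1.1, there is a $K$-Lipschitz function $\Psi$ such that

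$$\Delta=|y_{C-1}-\Psi(y_0,\dots,y_{C-2})|$$

vanishes at $P$ almost surely. By (9), $\mathbb E\Delta(P')\le K/n$.

Extend the probability space so that $P=S_{\ell\xi}G$ and $P'=S_{\ell'\xi'}G'$, as in the definition of spread laws. Put $a=\min\{\ell(1-\xi),\ell'(1-\xi')\}$. Then $\mathbb P(a<x)\le Kx$ for all $x>0$, and

$$\mathbb E\int_0^a\Delta(S_uP')\,du\le\mathbb E\int_0^{\ell'}\Delta(S_vG')\,dv=\mathbb E[\ell'\Delta(P')]\le K/n .$$

The corresponding integral for $P$ is zero.

Let $z(u)$ be the difference between the values of $(y_0,\dots,y_{C-2})$ at $S_uP$ and at $S_uP'$. By (5),

$$\|z'(u)\|\le K\|z(u)\|+\Delta(S_uP)+\Delta(S_uP').$$

Gronwall's inequality and (9) show that $\delta=\sup_{u\le a}\|z(u)\|$ has mean at most $K/n$. Since $y_0(S_uP)=g_P(1-e^{-u})$ and $a\le1$, we have

$$|g_P-g_{P'}|\le\delta\quad\text{on }[0,a/2].$$

For a single probability, take $x=n^{-1/(m+1)}$. On $\{a\ge2x\}$, Lemma 5.3 gives $|P(m)-P'(m)|\le6^m(\delta x^{-m}+2x)$. The complementary event has probability at most $Kx$. Hence $\mathbb E|P(m)-P'(m)|\le Kx$.

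For the mean, take $x=a/144$ and $M=\lfloor\log n/(2\log(1/x))\rfloor$. Except with probability $Kn^{-1/2}$, we have $\delta\le n^{-1/2}\le x^M$. Lemma 5.3 then gives

$$\sum_{m\le M/2}|P(m)-P'(m)|\le3(6\sqrt x)^M\le3\cdot2^{-M}.$$

If $M\ge1$, the values above $M/2$ contribute at most $2V/M$ to each mean. If $M=0$, we use that both means are at most $\sqrt V$. In either case,

$$|\lambda(P)-\lambda(P')|\le\frac K{M+1}\le\frac{K\log(144/a)}{\log n}.$$

Since $\mathbb E\log^2(144/a)\le K$, the bound on the $MSE$ follows.

*Lower bound.* For $J\ge2$ and $b\in\{1,2\}$, let

$$G_b=(1-J^{-2})\,\mathrm{Poi}(1)+J^{-2}\,\mathrm{Poi}(bJ),\qquad H_b(\theta,\rho)=S_{\theta^{(1)}}G_b,$$

where $\theta^{(1)}$ is the first coordinate of $\theta$. These models are $4$-Lipschitz and $1$-spread, with second moments at most $7$. They are $R$-regular with $R$ depending only on $C$, because $dq_0/du=q_1$ is bounded below and $dq_{C-1}/du$ is bounded.

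Couple the two models with the same features, observation pattern and mixture components, and with the same draws from the first component. Their sales can differ only if one of at most $2NT$ Poisson variables, each with mean at least $J/e$, falls below $C$. For $J=\lceil K\log N\rceil$ with $K$ large, this has probability at most $1/2$.

In every cell the two means differ by at least $1/(eJ)$. The two values of the $MSE$ of any estimator therefore sum to at least $(2eJ)^{-2}$. ∎

## 6 DISCUSSION

Under continuous traffic, whether censored demand can be recovered is a property of the sales alone. The Lebesgue decomposition of $\mu$ separates the cells whose demand is fully determined from those whose tails remain free.

The results have three limits. Thinning removes units of demand independently, so it does not describe a change in the number of customers who each buy in bulk. The logarithmic rate for means is unavoidable under a second-moment bound, because rare periods of very high demand all look alike in the sales. Finally, Theorem 4.3(a) is proved by compactness, and we do not know the minimax rate over all of $\mathcal M$ without regularity.

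## Appendix A: OTHER FLOWS

Lemmas 5.1 and 5.5 use only the joint continuity of $S_u$, the boundedness of the $y_m$, and relation (5). They therefore give a prediction theorem for derivative coordinates that needs no generic choice of observable.

**Corollary A.1.** *Let $S_u$ be a smooth flow on a compact manifold. Let $\Pi$ be an invariant probability measure carried by a Borel set of Hausdorff dimension less than $k$. Let $h$ be any smooth function, and let $y_m$ be its $m$th derivative along the flow. Then, on a set of full measure, $(y_0,\dots,y_{k-1})$ determines every $y_m$. If the flow and $h$ are real analytic, it determines the whole signal $u\mapsto h(S_ux)$.*

*Proof.* Invariance gives (4), and the dimension bound makes the law of $(y_0,\dots,y_{k-1})$ singular. Take two points with law $\Pi$ that share this vector and are conditionally independent given it. The induction in Section 5.3(a) shows that all their $y_m$ agree almost surely. Hence the conditional law of each $y_m$ is a point mass. An analytic signal is determined by its derivatives at $0$. ∎
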